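\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf Attention-Gated Working Memory in Neural Adaptive Control:\\
The Worst-Case Cost of More Than Halving the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An external working memory can lower the peak error of a neural network estimator. For slow inputs and an accurate memory read, Muthirayan and Khargonekar obtained a leading reduction factor as small as $1/2$. We determine the worst-case cost of going further.

Take their write law with $n$ memory locations, loop gain $g$, frozen weights and a constant nominal network output. Over all attention signals, the peak gain from the error without memory to the error with memory is exactly $\Gamma_n=1+g+\dots+g^{n-1}+g^n/(1+g)$. Since this memory scales slow errors at one location by $1/(1+g)$, factors below $1/2$ come with a gain exponential in $n$. Changing the write law does not help. Every attention-gated memory with stable forgetting that achieves a factor $\rho$ on one signal of each signed amplitude has gain at least $\sum_{j<n}((1-\rho)/\rho)^j$, and this is sharp within a factor of two.

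The original softmax addressing comes arbitrarily close to $\Gamma_n$ on a network with $O(n^4)$ neurons, a fixed target function and a fast periodic input. Finally, for any learning rates, a large LQR gain, and no $e$-modification or robustifying term, we construct a model reference control problem in which $4n$ locations multiply the peak tracking error on a finite horizon by nearly $\Gamma_n$ or more.
\end{abstract}

\section{Introduction}

A working memory is useful because it keeps what is not currently in use. In the Neural Turing Machine \cite{ntm}, attention weights decide which locations are read, erased and written, and the other locations hold their contents. Muthirayan and Khargonekar \cite{mk} brought this design to Neural Network (NN) adaptive control, and added a term that writes the observed error to the memory. They also asked whether memory improves learning in every scenario. This paper studies the quantitative form of that question. How much can the memory enlarge an error, and how is this tied to the amount by which it can reduce one?

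Theorem 1 of \cite{mk} bounds the estimation error with memory by $1/(1+\alpha)$ times the peak boundary layer error without memory, plus a remainder, where $\alpha\in(0,1]$. It assumes that the input is slow and that the memory read is close to the true hidden layer. The simulations in \cite{mk} use one memory location. Later work introduced hard attention over several locations \cite{attn} and recurrent memories \cite{inanc,griffis}. Memories that update only the addressed locations also appear in sequence models \cite{sdm}. Recent worst-case bounds for learned memories assume a bounded write and a positive floor on the forgetting rate \cite{leger,naju}. Neither assumption is available here, because the write is the error itself and the forgetting rate vanishes with the attention.

The closest negative results concern parameter drift \cite{sethares} and bursting. Tsakalis \cite{tsakalis} derived lower bounds on the worst-case performance of a wide class of estimators under insufficient excitation. For associative memory controllers, an input that oscillates between two cells is known to push their weights in opposite directions \cite{macnab}. We borrow from this literature the idea of storing a large value slowly and then exposing it. The classical remedy for drift is leakage \cite{ik}, and the memory of \cite{mk} does leak. We show that its attention-weighted leakage always gives a finite gain, compute that gain, and find that it can be exponential in the number of locations. To our knowledge, neither the exact gain nor the threshold at the factor $1/2$ has appeared before.

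Section \ref{sec:arch} recalls the architecture. Section \ref{sec:est} gives the exact gain, a lower bound for general gated write laws, and an example that uses the softmax addressing of \cite{mk}. Section \ref{sec:ctrl} extends the example to the closed loop with learning switched on. Section \ref{sec:disc} discusses the scope of the results and two ways around them. The proofs of the theorems are in the appendices.

\section{Memory Augmented Architecture}
\label{sec:arch}

Consider a two layer NN with input $x$, $N$ hidden neurons and a scalar output. Put $\ell=\hat V^Tx+\hat b_v$ and $a=\sigma(\ell)$, where $\sigma$ is the logistic function. The memory is a matrix $\mu$ with one column $\mu_i\in\R^N$ for each location. The operations of \cite{mk} are
\begin{equation}
\begin{aligned}
&\text{Write:} && \dot\mu_i=z_i\,(-\mu_i+c_wa+\hat Wq),\\
&\text{Address:} && z=\operatorname{softmax}(\mu^Ta),\\
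&\text{Output:} && \hat y=\hat W^T(a+\alpha\mu z)+\hat b_w .
\end{aligned}
\label{eq:mem}
\end{equation}
Here $c_w,\alpha>0$, and $q$ is an error signal that depends on the application. Without $e$-modification, the update laws of \cite{mk} read
\begin{equation}
\dot{\hat W}=\gamma_w\big(a-\sigma'(\ell)\odot\ell\big)q,\qquad
\dot{\hat b}_w=\gamma_wq,\qquad
\frac{d}{dt}\begin{bmatrix}\hat V\\ \hat b_v^T\end{bmatrix}
=\gamma_vq\begin{bmatrix}x\\1\end{bmatrix}\big(\hat W\odot\sigma'(\ell)\big)^T .
\label{eq:learn}
\end{equation}
The network \emph{without memory} is obtained by deleting $\alpha\mu z$ from the output. The weights are \emph{frozen} if $\gamma_w=\gamma_v=0$.

{\it Notation}: We write $\Delta_n$ for the probability simplex in $\R^n$ and $\mathbf 1_i$ for its $i$th vertex. The Euclidean norm is $\norm{\cdot}$, the supremum over time is $\norm{\cdot}_\infty$, and $\odot$ is the entrywise product. Input signals are piecewise continuous.

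\section{Limits of Working Memory Augmentation for Estimation}
\label{sec:est}

The estimator observes $y=f_t(x)$ and has error $e=y-\hat y$. We take $q=ke$ with $k>0$. In this section the weights are frozen, as they are in the boundary layer model of \cite{mk}.

When every column of the memory equals $c_wa$, the estimator acts as a network without memory whose outer weights are $(1+\alpha c_w)\hat W$. Let
\[
d=y-(1+\alpha c_w)\hat W^Ta-\hat b_w
\]
be the error of that nominal network. Define
\[
g=\alpha k\norm{\hat W}^2,\qquad m_i=\alpha\hat W^T\big(\mu_i-c_wa(0)\big),\qquad
\psi=\alpha c_w\hat W^T\big(a-a(0)\big).
\]
Substitution in \eqref{eq:mem} gives $e=d+\psi-z^Tm$ and $\dot m_i=z_i(-m_i+\psi+ge)$. If the nominal output is constant along the input, then $\psi=0$. A memory with $n$ locations that starts at rest then obeys
\begin{equation}
\dot m_i=z_i(-m_i+ge),\qquad e=d-z^Tm,\qquad m(0)=0 .
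\label{eq:core}
\end{equation}

\subsection{The Exact Peak Gain}

We first treat the attention as a free signal, so that upper bounds hold for every addressing mechanism.

\begin{definition}
{\it The peak gain of a memory is the supremum of $|e(t)|$ over all inputs with $|d|\le1$ and $z\in\Delta_n$, and over all times at which the solution exists.}
\end{definition}

Define
\begin{equation}
M_1=\frac{g}{1+g},\qquad M_{j+1}=g(1+M_j),\qquad
\Gamma_n=1+M_n=\sum_{j=0}^{n-1}g^j+\frac{g^n}{1+g}.
\label{eq:M}
\end{equation}

\begin{theorem}
{\it For all $g>0$ and $n\ge1$, the peak gain of \eqref{eq:core} equals $\Gamma_n$. Moreover, for any input, the estimator \eqref{eq:mem} with frozen weights and $m(0)=0$ satisfies
\[
\norm{e}_\infty\le\Gamma_n\big(\norm{d}_\infty+(1+1/g)\norm{\psi}_\infty\big).
\]}
\label{thm:exact}
\end{theorem}

The proof is in Appendix A. The recursion \eqref{eq:M} reflects a simple mechanism. Suppose location $j$ holds $-M_j$ and receives almost all the attention while $d=1$. The error is then close to $1+M_j$. A second location that receives the remaining attention hardly affects the error, but it is driven towards $g(1+M_j)$. Location $j$ is depleted in the process. It can be recharged by location $j-1$ while the second location, now unattended, keeps its content. Theorem \ref{thm:exact} says that no strategy does better than this cascade.

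\subsection{A Lower Bound for All Gated Write Laws}

One might hope to avoid the cascade with a nonlinear write, or with extra filter states at each location. Consider therefore the \emph{gated memory}
\begin{equation}
\dot h_i=z_iF(h_i,e),\qquad e=d-\sum_{i=1}^nz_i\,r(h_i),\qquad h_i(0)=0\in\R^{n_h},
\label{eq:gen}
\end{equation}
where $n_h$ is arbitrary.

\begin{assumption}
(Stable forgetting) {\it The maps $F$ and $r$ are locally Lipschitz, $r(0)=0$, and the origin is a globally asymptotically stable equilibrium of $\dot h=F(h,0)$.}
\label{ass:forget}
\end{assumption}

\begin{definition}
{\it The memory attains the factor $\rho\in(0,1)$ if, for each real $D\ne0$, there are an input $(d,z)$ and a time $t_0$ such that $d(t_0)=D$ and $|e|\le\rho|D|$ on $[0,t_0]$.}
\label{def:attain}
\end{definition}

This asks for only one favorable signal of each signed amplitude. It follows from any guarantee $\norm e_\infty\le\rho\norm d_\infty$ on a class of signals in which every signed peak value occurs.

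The memory \eqref{eq:core} attains every $\rho>1/(1+g)$. To see this, take $z=\mathbf 1_1$ and a ramp $d=ct$ that ends at $D$. Then $\dot e=c+d-(1+g)e$, so $|e|\le(|c|+|D|)/(1+g)$, and $|c|$ can be arbitrarily small.

\begin{theorem}
{\it If the memory \eqref{eq:gen} satisfies Assumption \ref{ass:forget} and attains the factor $\rho$, then its peak gain is at least
\[
G_n(\rho)=\sum_{j=0}^{n-1}\Big(\frac{1-\rho}{\rho}\Big)^j .
\]
Inputs that attend to at most two locations at a time suffice for this bound. The infimum of the peak gain over all such memories is less than $2G_n(\rho)$.}
\label{thm:general}
\end{theorem}

The proof is in Appendix B. The best possible gain is thus bounded in $n$ for $\rho>1/2$, linear for $\rho=1/2$, and exponential for $\rho<1/2$. The write law of \cite{mk} is already optimal in this class within a factor of two.

\subsection{The Gain Under Softmax Addressing}

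In \eqref{eq:mem} the attention is not free. The query is also the write vector, and the keys are the memory columns, so each access alters the keys. The next theorem shows that these constraints do not lower the worst case.

\begin{theorem}
{\it Let $\alpha,k,c_w,g,\eta>0$. There is a constant $C=C(c_w,g,\eta)$ such that for every $n\ge1$ there exist
\begin{enumerate}
\item a frozen network with four inputs, $N\le Cn^4$, zero nominal output and $\alpha k\norm{\hat W}^2=g$,
\item a smooth time-invariant target $f$ with $|f|\le1$,
\item a periodic, piecewise constant input with values $x_1,\dots,x_{n+1}$,
\end{enumerate}
with the following property. The error without memory has modulus $1$ at all times, while the estimator \eqref{eq:mem} with $n$ locations and $\mu_i(0)=c_wa(x_i)$ satisfies
\[
\Gamma_n-\eta\le\limsup_{t\to\infty}|e(t)|\le\Gamma_n .
\]}
\label{thm:softmax}
\end{theorem}

The proof is in Appendix C. After a transient, the large error recurs in every period. No change in the unknown function is needed: the memory amplifies a fixed approximation error.

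\section{Working Memory in the Control Loop}
\label{sec:ctrl}

\subsection{MRAC Controller}

The Model Reference Adaptive Control (MRAC) problem in \cite{mk} has the plant $\dot x=Ax+B(u+f(x))+B_rs$, with $(A,B)$ stabilizable and command $s$. The reference model is $\dot x_{\rm ref}=A_{\rm ref}x_{\rm ref}+B_rs$. The base control $u_{bl}$ is the Linear Quadratic Regulator (LQR) for the weights $K_vI$ and $K_r$, and $A_{\rm ref}$ is its closed loop matrix. The controller uses \eqref{eq:mem} and \eqref{eq:learn} with $\alpha=1$ and
\begin{equation}
u=u_{bl}-\hat y,\qquad q=(x-x_{\rm ref})^TPB,\qquad A_{\rm ref}^TP+PA_{\rm ref}=-K_vI .
\label{eq:ctrl}
\end{equation}
As in the simulations of \cite{mk}, the $e$-modification and robustifying gains are zero. We use the plant
\begin{equation}
\dot x_0=u+f(\xi),\qquad \dot\xi=-\xi+s,\qquad x=(x_0,\xi)\in\R\times\R^4 .
\label{eq:plant}
\end{equation}

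\subsection{Amplification Theorem for the Closed Loop}

A learning network might be expected to remove the error before the cascade develops. This need not happen, whatever the learning rates.

\begin{theorem}
{\it Let $K_r,c_w,g,\eta>0$, $\gamma_w,\gamma_v\ge0$ and $n\ge1$. There exist a smooth $f$ with $|f|\le1$, a horizon $T_1$, a smooth command on $[0,T_1]$, an initial state $x(0)=x_{\rm ref}(0)$, an initial network with $N\le C(c_w,g,\eta)n^4$ and $K_r\norm{\hat W(0)}^2/2=g$, and an initial memory with $4n$ locations and entries in $(0,c_w)$, such that for the plant \eqref{eq:plant}, the controller \eqref{eq:ctrl} and all sufficiently large $K_v$,
\begin{align*}
\max_{[0,T_1]}\norm{x-x_{\rm ref}}&<(1+\eta)\sqrt{K_r/K_v}&&\text{without memory},\\
\max_{[0,T_1]}\norm{x-x_{\rm ref}}&>(\Gamma_n-\eta)\sqrt{K_r/K_v}&&\text{with memory}.
\end{align*}
Both controllers have the same initial weights and learning rates.}
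\label{thm:loop}
\end{theorem}

The proof is in Appendix D. It runs four copies of the cascade, with signs given by the parity of two input bits. The memory can tell the copies apart, but their contributions to each weight update cancel. This uses the classical fact that parity is orthogonal to every function of a single bit; cf.\ \cite{mp}.

\section{Discussion}
\label{sec:disc}

\subsection{Size of the Effect}

Table \ref{tab} evaluates \eqref{eq:M}. For $g<1$ the gain increases to $1/(1-g)$ as $n\to\infty$. For $g=1$ it equals $n+1/2$. For $n=1$ it is below $2$ for every $g$, so a single location gives no hint of the effect. With $K_r=1$, the bound in Theorem \ref{thm:loop} is exponential in $n$ as soon as $\norm{\hat W(0)}^2>2$.

\begin{table}[h]
\centering
\caption{Reduction Factor and Peak Gain (Rounded)}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$g$ & $1/(1+g)$ & $\Gamma_1$ & $\Gamma_2$ & $\Gamma_5$ & $\Gamma_{10}$\\ \hline
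$1/2$ & $2/3$ & 1.33 & 1.67 & 1.96 & 2.00\\
$1$ & $1/2$ & 1.50 & 2.50 & 5.50 & 10.5\\
$2$ & $1/3$ & 1.67 & 4.33 & 41.7 & 1364\\
$4$ & $1/5$ & 1.80 & 8.20 & 546 & 559240\\ \hline
\end{tabular}
\end{table}

\subsection{Two Ways Around the Bound}

In the estimator, the cascade needs both shared attention and the retention of unattended contents. Giving up either one removes the exponential growth. Let $|d|\le1$.

Under hard attention, as in \cite{attn}, the selected location in \eqref{eq:core} obeys $\dot m_i=-(1+g)m_i+gd$. Hence $|m_i|\le M_1$ and $|e|<2$ for every $n$.

Alternatively, let all locations leak at all times, in the manner of \cite{ik}: $\dot m_i=-m_i/n+gz_ie$. Under uniform attention this is a slowed-down copy of one location, so it attains every $\rho>1/(1+g)$. Since $(z^Tm)(d-z^Tm)\le1/4$, we have $\frac12\frac{d}{dt}\norm m^2\le-\norm m^2/n+g/4$. Its peak gain is therefore at most $1+\sqrt{gn}/2$.

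\subsection{Scope}

These are worst-case results. In Theorems \ref{thm:softmax} and \ref{thm:loop} we choose the network and the initial memory, and the input switches rapidly. A large peak also needs a long time to form. For \eqref{eq:core}, the last calculation gives $\frac12\frac{d}{dt}\norm m^2\le g/4$, and so $|e(t)|\le1+\sqrt{gt/2}$.

The results do not contradict the theorems of \cite{mk}. The estimation theorem there assumes a slow input and an accurate read, and the stability theorem asserts boundedness under a different tuning. We have not determined the exact closed loop gain, and we do not claim that the width $O(n^4)$ or the count $4n$ is optimal.

\section{Conclusion}

We computed the peak gain of the working memory of \cite{mk} for frozen weights and a constant nominal output. Among gated memories with stable forgetting and unrestricted attention, a reduction factor below $1/2$ forces a gain exponential in the number of locations. Explicit examples show the amplification under softmax addressing, and in a closed loop with arbitrary learning rates.

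\section*{Appendix A: Proof of Theorem \ref{thm:exact}}

Put $E_0=0$ and $E_l=M_n^2+\dots+M_{n-l+1}^2$ for $1\le l\le n$. Define
\[
V(m)=\max_{\emptyset\ne S\subseteq\{1,\dots,n\}}\frac1{E_{|S|}}\sum_{i\in S}m_i^2,
\qquad \Omega_n=\{m:V(m)\le1\}.
\]
Thus $m\in\Omega_n$ means that $(m_i^2)$ is weakly majorized by $(M_i^2)$. In particular, $|m_i|\le M_n$ on $\Omega_n$.

\begin{lemma}
{\it The set $\Omega_n$ is forward invariant under the differential equation in \eqref{eq:core} whenever $|d|\le1$ and $z\in\Delta_n$. The same holds if $\dot m$ is at each time a convex combination of such right-hand sides.}
\label{lem:inv}
\end{lemma}

{\it Proof}: Suppose $V(m)\ge1$ and $S$ attains the maximum. We show that
\begin{equation}
g\,e\sum_{i\in S}z_im_i\le\sum_{i\in S}z_im_i^2 .
\label{eq:face}
\end{equation}
This says that $\sum_{i\in S}m_i\dot m_i\le0$, a property preserved by convex combinations. The function $V(m(t))$ is absolutely continuous, and almost everywhere its derivative equals that of a maximizing term. So \eqref{eq:face} gives $\dot V\le0$ almost everywhere on $\{V\ge1\}$, which proves the lemma.

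Both sides of \eqref{eq:face} are homogeneous of degree two in $(m,d)$. After dividing $(m,d)$ by $\sqrt{V(m)}$ we may assume $V(m)=1$, still with $|d|\le1$. Write $s=\sum_{i\in S}z_im_i$ and $j=n-|S|$. The constraint for $S$ holds with equality. Comparing it with the constraints for $S\setminus\{i\}$ and $S\cup\{i\}$ gives
\begin{equation}
|m_i|\ge M_{j+1}\quad(i\in S),\qquad |m_i|\le M_j\quad(i\notin S).
\label{eq:gap}
\end{equation}
In particular, the right side of \eqref{eq:face} is at least $M_{j+1}|s|$.

{\em (i) Case $j\ge1$}: By \eqref{eq:gap}, $|e+s|=|d-\sum_{i\notin S}z_im_i|\le1+M_j$. Therefore $ges\le g(e+s)s\le M_{j+1}|s|$, as required.

{\em (ii) Case $j=0$}: Changing the sign of $(m,d)$ if necessary, assume $s\ge0$. Since $g(1-M_1)=M_1$,
\begin{equation}
ges\le gs(1-s)=M_1s+gs(M_1-s).
\label{eq:supply}
\end{equation}
If $s\ge M_1$, this is at most $M_1s$ and we are done.

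Otherwise $0\le s<M_1$, and by \eqref{eq:gap} the vector $m$ has entries of both signs. Let $b$ be its smallest positive entry and $-c$ its largest negative entry. Then $b,c\ge M_1$, and $b^2+c^2\ge E_n-E_{n-2}=M_1^2+M_2^2$. Expanding $(b^2-M_1^2)(c^2-M_1^2)\ge0$ now gives $bc\ge M_1M_2$. Every entry satisfies $(m_i-b)(m_i+c)\ge0$, so
\[
\sum_iz_im_i^2\ge(b-c)s+bc=bs+bc\Big(1-\frac sb\Big)\ge M_1s+M_2(M_1-s).
\]
Because $M_2\ge g\ge gs$, this is at least the right side of \eqref{eq:supply}. $\blacksquare$

{\it Proof of the theorem}: Lemma \ref{lem:inv} and scaling give $|m_i|\le M_n\norm d_\infty$. Hence the peak gain is at most $\Gamma_n$.

For general $\psi$, the pair $(m,\,e+\psi/g)$ satisfies \eqref{eq:core} with $d+(1+1/g)\psi$ in place of $d$. So $|m_i|\le M_n(\norm d_\infty+(1+1/g)\norm\psi_\infty)$, and the second claim follows from $e=d+\psi-z^Tm$.

Finally, the examples in Appendix C are solutions of \eqref{eq:core} with $|d|=1$, and their analysis uses only Lemma \ref{lem:inv} from this appendix. They show that the peak gain is at least $\Gamma_n$. $\blacksquare$

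\section*{Appendix B: Proof of Theorem \ref{thm:general}}

In this appendix $g=(1-\rho)/\rho$. We first turn the reduction property into a statement about a single location.

\begin{lemma}
{\it Let $E>0$ and $|\nu|\le gE$. There is a point $h^\nu$ with $r(h^\nu)=\nu$ such that the system $\dot h=F(h,v)$ can be steered from any state into any neighborhood of $h^\nu$ by a piecewise constant $v$ with $|v|\le E$.}
\label{lem:one}
\end{lemma}

{\it Proof}: For $\nu=0$ take $h^\nu=0$ and $v=0$. Otherwise apply Definition \ref{def:attain} with $D=\operatorname{sign}(\nu)E/\rho$. At time $t_0$, the average $\sum_iz_ir(h_i)=D-e$ has the sign of $\nu$ and modulus at least $gE$. The same is then true of some $r(h_i)$. By continuity, that location passes through a point $h^\nu$ with $r(h^\nu)=\nu$.

It gets there from $0$ along $\dot h=z_i(t)F(h,e(t))$, where $|e|\le E$. Approximate $z_i$ and $e$ by piecewise constant signals, and absorb $z_i$ by rescaling time on each piece. This steers $0$ into any given open neighborhood of $h^\nu$. The same control works from all states near $0$. By Assumption \ref{ass:forget}, any state can first be brought near $0$ with $v=0$. $\blacksquare$

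{\it Proof of the theorem}: By stability, there is an open neighborhood $U$ of $0$ such that $|r|\le1$ along all solutions of $\dot h=F(h,0)$ that start in $U$. Let $\mathcal D_j=U\times(\R^{n_h})^{j-1}$.

Call $H\in\mathcal D_j$ \emph{renewable} if the first $j$ locations can be steered from any point of $\mathcal D_j$ into any neighborhood of $H$. The input must have $|d|\le1$ and must attend only to these locations, at most two at a time. Under such an input the other locations neither move nor affect the error.

Put $L_1=0$ and $L_{j+1}=g(1+L_j)$. We claim that for $1\le j\le n$ and $|\nu|\le L_j$ there is a renewable $H\in\mathcal D_j$ with $r(H_j)=\nu$.

For $j=1$ take $H=0$. Let $h(t)$ solve $\dot h=F(h,0)$ from the given state in $U$, and apply $z=\mathbf 1_1$ and $d=r(h(t))$. Then $e=0$ and $h_1=h\to0$.

Assume the claim for some $j<n$. Fix a constant $v$ with $|v|\le1+L_j$, and write $v=d-\nu$ with $|d|\le1$ and $|\nu|\le L_j$. Choose a renewable $H$ with $r(H_j)=\nu$. For small $\delta>0$, a \emph{pulse} has two steps:
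\begin{enumerate}
\item steer the first $j$ locations to within $\delta$ of $H$;
\item apply $d$ and $z=(1-\delta)\mathbf 1_j+\delta\mathbf 1_{j+1}$ for a time $\delta$.
\end{enumerate}
The following estimates are uniform for $h_{j+1}$ in a compact set. During the second step the first $j$ locations stay within $O(\delta)$ of $H$. They therefore remain in the open set $\mathcal D_j$, and the pulse can be repeated. Also $e=v+O(\delta)$ during this step, so the pulse changes $h_{j+1}$ by
\[
\delta^2\big(F(h_{j+1},v)+O(\delta)\big).
\]
Repeated pulses form an Euler scheme for $\dot h=F(h,v)$, with step $\delta^2$ and consistency error $O(\delta)$. By Gronwall's inequality, location $j+1$ can follow any solution of this equation on a compact interval as closely as we wish. By concatenation, the same holds for piecewise constant $v$ with $|v|\le1+L_j$.

Now let $|\nu'|\le L_{j+1}$. By Lemma \ref{lem:one} with $E=1+L_j$, location $j+1$ can be brought from any state into any neighborhood of $h^{\nu'}$. Afterwards the first $j$ locations can be steered close to a fixed renewable point $H^0$. Thus $(H^0,h^{\nu'})$ is renewable, and the claim follows.

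Bring $r(h_n)$ close to $-L_n$, and apply $z=\mathbf 1_n$ and $d=1$. The error is then arbitrarily close to $1+L_n=G_n(\rho)$.

For the last assertion, \eqref{eq:core} with any loop gain $g'>g$ satisfies Assumption \ref{ass:forget} and attains $\rho$. As $g'\downarrow g$, its peak gain tends to $G_n(\rho)+g^n/(1+g)<2G_n(\rho)$. $\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm:softmax}}

We use a standard form of averaging; cf.\ \cite[Ch.~10]{khalil}.

\begin{lemma}
{\it Let $\Phi_\chi$ be finitely many smooth vector fields, and let $\theta_\chi>0$ sum to one. Suppose the solutions of $\dot X=\sum_\chi\theta_\chi\Phi_\chi(X)$ from a compact set exist on $[0,T_1]$. Consider the switched system of period $h$ that uses each $\Phi_\chi$ in turn for a time $\theta_\chi h$. As $h\to0$, its solutions are within $O(h)$ of the averaged solutions, uniformly on $[0,T_1]$ and over the compact set.}
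\label{lem:avg}
\end{lemma}

{\it Proof}: In a compact neighborhood of the averaged trajectories, both time-$h$ maps equal $X+h\sum_\chi\theta_\chi\Phi_\chi(X)+O(h^2)$. The motion within a period is $O(h)$. The discrete Gronwall inequality gives the result. $\blacksquare$

The construction below also serves for Theorem \ref{thm:loop}. It depends on a set of \emph{tags} $\mathcal T$, which is $\{(1,1)\}$ for Theorem \ref{thm:softmax} and $\{\pm1\}^2$ for Theorem \ref{thm:loop}.

\subsection*{Construction}

Let $p=n+1$. Input points are indexed by $\chi=(j,\tau)\in J=\{1,\dots,p\}\times\mathcal T$. Memory locations are indexed by $\iota\in I=\{1,\dots,n\}\times\mathcal T\subset J$. The input $\chi=(j,\tau)$ will mainly address the location $\pi(\chi)=(\max\{j-1,1\},\tau)$. Set
\[
\Lambda=C_0n,\quad \delta=\exp(-\Lambda),\quad R=\lceil128p^3\Lambda/c_w\rceil,\quad
\beta=c_wR,\quad \varphi=1/p,\quad \varepsilon=16\Lambda/\beta .
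\]
Choose $C_0=C_0(c_w,g,\eta)\ge1$ so large that, for all $n\ge1$,
\begin{equation}
384\,\beta\delta\le1,\qquad 40\,\delta(1+g)^{5n+1}\le\eta/2 .
\label{eq:small}
\end{equation}
Note that $\beta\ge1$, $\delta\le1/384$ and $\varepsilon\le\varphi^2/6$. With $\varrho=\cos\varphi/(1+\varepsilon)$, define points on a spiral and their tagged versions:
\[
v_j=\frac{\varrho^{j-1}}3(\cos j\varphi,\ \sin j\varphi),\qquad
\bar a_{(j,\tau)}=\Big(v_j,\ \tfrac12+\tfrac{\tau_1}4,\ \tfrac12-\tfrac{\tau_1}4,\ \tfrac12+\tfrac{\tau_2}4,\ \tfrac12-\tfrac{\tau_2}4\Big)\in(0,1)^6 .
\]

Write the input as $x=(\xi_1,\dots,\xi_4)$. The hidden layer has $R$ copies of each of the six neurons
\[
\sigma(\xi_1),\quad\sigma(\xi_2),\quad\sigma(\xi_3),\quad\sigma(-\xi_3),\quad\sigma(\xi_4),\quad\sigma(-\xi_4),
\]
all with outer weight zero. It has two more neurons, with zero hidden weights and biases and with outer weights $\pm w$, where $2\alpha kw^2=g$. Let $\hat b_w=0$. Then $N=6R+2=O(n^4)$, and the output without memory is identically zero.

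Let $x_\chi$ be the point at which the six neurons output $\bar a_\chi$. These points are distinct, so there is a smooth $f$ with $|f|\le1$ and
\[
f(x_{(j,\tau)})=d_{(j,\tau)}:=(-1)^{j-1}\tau_1\tau_2 .
\]
The input has period $h$ and spends a fraction $\theta_{(j,\tau)}\propto\delta^{3j}$ of each period at $x_{(j,\tau)}$. These widely separated fractions give each level priority over the next, as the weights do in layered least squares \cite{vy}.

Initialize $\mu_\iota(0)=c_wa(x_\iota)$. With frozen weights, the first $6R$ entries of $\mu_\iota$ remain $R$ copies of a vector $c_w\zeta_\iota\in\R^6$. The last two entries $\mu_\iota^\pm$ keep the sum $c_w$, so they add the same constant to all softmax arguments. With $m_\iota=\alpha w(\mu_\iota^+-\mu_\iota^-)$, the dynamics at the input $x_\chi$ are exactly
\begin{equation}
\dot\zeta_\iota=z^\chi_\iota(\bar a_\chi-\zeta_\iota),\qquad
\dot m_\iota=z^\chi_\iota(-m_\iota+ge_\chi),\qquad
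z^\chi=\operatorname{softmax}\big((\beta\zeta_\iota^T\bar a_\chi)_{\iota\in I}\big),\qquad
e_\chi=d_\chi-m^Tz^\chi .
\label{eq:red}
\end{equation}
The initial state is $\zeta_\iota=\bar a_\iota$, $m=0$. It lies in the compact set
\[
\mathcal K=\big\{(\zeta,m):\ \norm{\zeta_\iota-\bar a_\iota}\le1/(4\beta)\ \text{for all }\iota,\ \ m\in\Omega_{|I|}\big\}.
\]

\subsection*{The Attention Pattern}

\begin{lemma}
{\it On $\mathcal K$, for all $\chi\in J$ and $\iota\in I$,
\[
1-z^\chi_{\pi(\chi)}\le4\delta,\qquad
\omega_\iota:=\theta_\iota z^\iota_\iota\ge\theta_\iota\delta^2/4,\qquad
\sum_{\chi\ne\iota}\theta_\chi z^\chi_\iota\le8\delta\,\omega_\iota .
\]}
\label{lem:att}
\end{lemma}

{\it Proof}: We have $\varrho\ge1-2\varphi^2/3$, so $\varrho^{p-1}\ge5/6$ and $1/16\le\norm{v_j}^2\le1/9$. Consider the ratio
\[
v_i^Tv_j/\norm{v_j}^2=\varrho^{i-j}\cos((i-j)\varphi)>0 .
\]
For $i>j$ it is at most $\cos^2\varphi\le1-\varphi^2/2$. For $i=j-1$ it equals $1+\varepsilon$. Passing from $i=j-l$ to $i=j-l-1$, with $l\ge1$, multiplies it by
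\[
(1+\varepsilon)(1-\tan\varphi\tan l\varphi)\le(1+\varepsilon)(1-\varphi^2)\le1 .
\]
So for $i\le j-2$ it is at most $(1+\varepsilon)^2(1-\varphi^2)\le1-\varphi^2/2$.

The tag parts of two vectors $\bar a$ have inner product $5/4$ if the tags agree, and at most $1$ otherwise. Put $G_{\iota\chi}=\beta(\bar a_\iota-\bar a_\chi)^T\bar a_\chi$. Then
\[
G_{\iota\chi}=0\ \text{ if }\iota=\chi,\qquad
\Lambda\le G_{\iota\chi}\le2\Lambda\ \text{ if }\iota=\pi(\chi)\ne\chi,\qquad
G_{\iota\chi}\le-\frac{\beta\varphi^2}{32}\le-4p\Lambda\ \text{ otherwise}.
\]
For different tags, the last bound follows from $G_{\iota\chi}\le\beta(1/9-1/4)$.

Since $\norm{\bar a_\chi}\le2$, on $\mathcal K$ the softmax arguments differ from $G_{\iota\chi}$ by a common constant and errors of at most $1/2$. Hence $z^\chi_\iota\le3\delta^{4p}$ for $\iota\notin\{\chi,\pi(\chi)\}$. Likewise $\delta^2/3\le z^\chi_\chi/z^\chi_{\pi(\chi)}\le3\delta$ when $\chi\in I$ and $\chi\ne\pi(\chi)$. It follows that $1-z^\chi_{\pi(\chi)}\le3\delta+12n\delta^{4p}\le4\delta$, and then that $z^\iota_\iota\ge\delta^2/4$.

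The only $\chi\ne\iota$ with $\pi(\chi)=\iota$ has $\theta_\chi=\delta^3\theta_\iota$. There are at most $4p$ other indices, each with $\theta_\chi\le\delta^{-3n}\theta_\iota$. The last sum in the lemma is therefore at most $\theta_\iota(\delta^3+12p\,\delta^{p+3})\le2\delta^3\theta_\iota\le8\delta\omega_\iota$. $\blacksquare$

\subsection*{The Averaged Cascade}

\begin{lemma}
{\it The set $\mathcal K$ is forward invariant under the average of \eqref{eq:red} with weights $\theta_\chi$. There is $T>0$ such that every averaged solution from $\mathcal K$ satisfies, for all $t\ge T$, $\iota\in I$ and $\tau\in\mathcal T$,
\[
\norm{\zeta_\iota-\bar a_\iota}\le1/(8\beta),\qquad |e_{(p,\tau)}|\ge\Gamma_n-\eta/2 .
\]}
\label{lem:casc}
\end{lemma}

{\it Proof}: By Lemma \ref{lem:inv}, $m$ stays in $\Omega_{|I|}$. Since $\Gamma_l\le(1+g)^l$, all $|m_\iota|$ and $|e_\chi|$ are at most $\bar\Gamma=(1+g)^{4n}$. On $\mathcal K$ we have $\norm{\bar a_\chi-\zeta_\iota}\le3$, so Lemma \ref{lem:att} gives
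\[
\dot\zeta_\iota=\omega_\iota(\bar a_\iota-\zeta_\iota+b_\iota),\qquad
\norm{b_\iota}\le24\delta\le1/(16\beta).
\]
Thus $\norm{\zeta_\iota-\bar a_\iota}$ strictly decreases when it equals $1/(4\beta)$, and $\mathcal K$ is invariant.

Let $\omega_0=\min_\iota\theta_\iota\delta^2/4$ and $\nu=16\delta(1+g)\bar\Gamma$. Choose $T_0$ with $\exp(-\omega_0T_0)\le\min\{1/4,\ \nu/(2\bar\Gamma)\}$. Variation of constants gives the bound on $\zeta_\iota$ for $t\ge T_0$.

Lemma \ref{lem:att} also gives
\begin{equation}
|e_\chi-d_\chi+m_{\pi(\chi)}|\le8\delta\bar\Gamma ,
\label{eq:eapprox}
\end{equation}
and hence
\[
\dot m_\iota=\omega_\iota\big(-m_\iota+g(d_\iota-m_{\pi(\iota)})+c_\iota\big),\qquad
|c_\iota|\le8\delta g\bar\Gamma+8\delta(1+g)\bar\Gamma\le\nu .
\]
Fix $\tau$, drop it from the indices, and put $u_i=m_i-d_iM_i$, so that $|u_i|\le2\bar\Gamma$. By \eqref{eq:M} and $d_{i-1}=-d_i$,
\[
\dot u_1=\omega_1\big(-(1+g)u_1+c_1\big),\qquad
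\dot u_i=\omega_i(-u_i-gu_{i-1}+c_i)\quad(i\ge2).
\]
Apply variation of constants on $[t-T_0,t]$ and induct on $i$. This gives $|u_i(t)|\le2\nu\sum_{l<i}g^l$ for $t\ge iT_0$. Take $T=nT_0$. For $t\ge T$, \eqref{eq:eapprox} and \eqref{eq:small} yield
\[
|e_p-d_p\Gamma_n|\le2\nu(1+g)^n+8\delta\bar\Gamma\le40\delta(1+g)^{5n+1}\le\eta/2 .\qquad\blacksquare
\]

{\it Proof of the theorem}: Take $\mathcal T=\{(1,1)\}$, and choose $h$ small with $T/h$ an integer. Apply Lemmas \ref{lem:avg} and \ref{lem:casc} on $[0,2T]$. Every switched solution from $\mathcal K$ then satisfies $\norm{\zeta_\iota-\bar a_\iota}\le1/(4\beta)$ and $|e_p|\ge\Gamma_n-\eta$ on $[T,2T]$. By Lemma \ref{lem:inv} it also has $m\in\Omega_n$, so it lies in $\mathcal K$ at time $T$.

By periodicity we can restart at $T,2T,\dots$. Hence $|e_p|\ge\Gamma_n-\eta$ for all $t\ge T$. The actual error equals $e_p$ whenever the input is at $x_p$, which happens in every period. The upper bound follows from $m\in\Omega_n$. The error without memory is $f(x)=\pm1$. $\blacksquare$

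\section*{Appendix D: Proof of Theorem \ref{thm:loop}}

Use the construction of Appendix C with $\mathcal T=\{\pm1\}^2$, $\alpha=1$ and $k=K_r/2$. We first switch on learning in the estimator.

\begin{lemma}
{\it For any $\gamma_w,\gamma_v\ge0$ there is a smooth input on $[0,2T]$ for which the following holds under \eqref{eq:learn} with $q=ke$. The estimator without memory has $\max|e|<1+\eta$, and the estimator with memory has $|e(t^*)|>\Gamma_n-\eta$ at some $t^*\in[T,2T]$.}
\label{lem:learn}
\end{lemma}

{\it Proof}: Consider first the averaged solution with frozen weights. Let a prime denote a change in the sign of $\tau_1$, and let $\Pi$ exchange the third and fourth coordinates of $\R^6$. Then $\bar a_{\chi'}=\Pi\bar a_\chi$, $d_{\chi'}=-d_\chi$ and $\theta_{\chi'}=\theta_\chi$. Consequently the map $(\zeta_\iota,m_\iota)\mapsto(\Pi\zeta_{\iota'},-m_{\iota'})$ takes averaged solutions to averaged solutions. It fixes the initial state, so by uniqueness it fixes the solution. Hence $e_{\chi'}=-e_\chi$. The same argument applies to $\tau_2$, and therefore
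\begin{equation}
e_{(j,\tau)}(t)=\tau_1\tau_2\,e_{(j,(1,1))}(t).
\label{eq:parity}
\end{equation}

At the initial weights and the input $x_{(j,\tau)}$, each scalar component of \eqref{eq:learn} equals $e_{(j,\tau)}$ times a coefficient. For fixed $j$, this coefficient depends on at most one of $\tau_1,\tau_2$:
\begin{itemize}
\item For $\hat b_w$ it is constant.
\item For an entry of $\hat W$ it is a function of that neuron's preactivation, which involves at most one input coordinate.
\item For the hidden weights and biases of the first $6R$ neurons it is zero, because their outer weights vanish.
\item For the hidden weights and biases of the last two neurons it is a constant times one entry of $(x^T,1)$.
\end{itemize}
By \eqref{eq:parity}, the sum over the four tags vanishes. So the constant weights, together with the averaged memory trajectory, solve the average of the full system \eqref{eq:mem}--\eqref{eq:learn}. For the estimator without memory, \eqref{eq:parity} holds at the initial weights because $e_\chi=d_\chi$. Its averaged weights are therefore constant as well.

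Apply Lemma \ref{lem:avg} to both full systems on $[0,2T]$. By Lemma \ref{lem:casc}, for small $h$ the estimator with memory has $|e(t^*)|>\Gamma_n-\eta$ at a time $t^*\in[T,2T]$ interior to a visit to some $x_{(p,\tau)}$. The weights of the other estimator move by $O(h)$. Its output is thus $O(h)$ on the convex hull of the points $x_\chi$, where $|f|\le1$.

Fix such an $h$. Replace the input by a smooth one, with values in that convex hull, that differs from it only on a set of small measure away from $t^*$. By Gronwall's inequality both state trajectories change arbitrarily little. The two strict inequalities follow. $\blacksquare$

We also need the following case of Tikhonov's theorem \cite[Thm.~11.1]{khalil}. Consider
\[
\dot X=\Psi(t,X,v,\epsilon),\qquad \epsilon\dot v=-v+H(t,X,v,\epsilon),\qquad v(0)=0,
\]
with $X(0)$ fixed. Assume that $\Psi$ and $H$ are smooth and that $H(t,X,v,0)=H_0(t,X)$. Suppose the solution $\bar X$ of $\dot X=\Psi(t,X,H_0(t,X),0)$ exists on $[0,T_1]$, and put $\bar v(t)=H_0(t,\bar X(t))$. Then for small $\epsilon>0$ the full solution exists on $[0,T_1]$, and uniformly there
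\begin{equation}
v(t)=\bar v(t)-\bar v(0)\exp(-t/\epsilon)+O(\epsilon).
\label{eq:tik}
\end{equation}

{\it Proof of the theorem}: Let $T_1=2T$, and let $\xi(t)$ be the input from Lemma \ref{lem:learn}. Choose $s=\dot\xi+\xi$ and $x(0)=x_{\rm ref}(0)=(0,\xi(0))$. Give the network the additional input $x_0$, with zero initial weights.

Put $\lambda=\sqrt{K_v/K_r}$. For the plant \eqref{eq:plant},
\[
u_{bl}=-\lambda x_0,\qquad A_{\rm ref}=\operatorname{diag}(-\lambda,-I_4),\qquad
P=\tfrac12K_v\operatorname{diag}(1/\lambda,I_4).
\]
Hence $x_{\rm ref}=(0,\xi)$ and $\norm{x-x_{\rm ref}}=|x_0|$. With $v=\lambda x_0$ and $\epsilon=1/\lambda$, we obtain
\[
q=kv,\qquad x=(\epsilon v,\xi(t)),\qquad \epsilon\dot v=-v+f(\xi(t))-\hat y .
\]
Let $X$ collect the weights and, if present, the memory. The closed loop has the form required for \eqref{eq:tik}. At $\epsilon=0$ it reduces to the corresponding estimator of Lemma \ref{lem:learn}, and $\bar v$ is the error of that estimator.

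With memory, \eqref{eq:tik} gives $|v(t^*)|>\Gamma_n-\eta$ for large $\lambda$. Without memory, $\bar v$ is Lipschitz, so
\[
|v(t)|\le\big(1-\exp(-\lambda t)\big)|\bar v(t)|+\exp(-\lambda t)\,|\bar v(t)-\bar v(0)|+O(1/\lambda)
\le\max|\bar v|+O(1/\lambda).
\]
This is below $1+\eta$ for large $\lambda$. Dividing both bounds by $\lambda$ completes the proof. $\blacksquare$

\end{document}
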